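# Improving the Volume Sampling Bound for Subset Selection with Moderate Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Hoog and Mattheij showed how to choose $k$ rows of a real $m\times n$ matrix of rank $n$ so that the other rows are combinations of them with coefficients whose squares sum to at most $(m-k)n/(k-n+1)$. Suppose that $n$ and $m-k$ are large and that $k-n$ is at most a fixed multiple of each. We then lower this bound by a fraction of order $(k-n+1)^{-1/2}$, up to a logarithmic factor, using a randomised polynomial-time construction. When $n$, $k-n$ and $m-k$ are comparable, the gain is optimal apart from the logarithmic factor.

## 1. Introduction

Let $X\in\mathbf R^{m\times n}$ have rank $n$, and let $n\le k<m$. The subset selection problem asks for a permutation matrix $P$ such that, in

$$PX=\begin{bmatrix}A\\ B\end{bmatrix},\qquad A\in\mathbf R^{k\times n},\qquad Y:=B(A^TA)^{-1/2},\tag{1}$$

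the block $A$ has rank $n$ and $Y$ is small.

The norm $\|Y\|_F=\|BA^+\|_F$ has a direct meaning in regression. Suppose that only the experiments in $A$ are performed, with independent errors of unit variance. Then $\|Y\|_F^2$ is the total variance of the least squares predictions for the omitted experiments. If $X$ has orthonormal columns, then $\|A^+\|_F^2=n+\|Y\|_F^2$, and the problem is that of A-optimal design.

De Hoog and Mattheij proved that one can achieve

$$\|Y\|_F^2\le\frac{(m-k)n}{k-n+1},\tag{2}$$

first by maximising a determinant [5] and then by deleting rows greedily [6, Theorem 1]. Volume sampling attains the same bound in expectation [1, 2]. Faster constructions are given in [7, 9], and Kozyrev and Osinsky [7] describe (2) as the tightest known bound. There are also recent refinements for square submatrices and for the spectral norm [10, 12, 13, 14]. Our main concern is the Frobenius norm when $k-n$ is large.

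In section 2 we put $s=k-n+1$ and multiply the right side of (2) by $1-c/(\sqrt s\log^52s)$. This requires $n$ and $m-k$ to be large and $k-n=O(\min\{n,m-k\})$. We also prove a lower bound. When $n$, $k-n$ and $m-k$ are comparable, the two results show that the best possible bound lies below (2) by $n^{1/2+o(1)}$. In section 3 we compare the bounds and describe what remains open.

The link between $\|Y\|_F$ and the determinants of neighbouring submatrices comes from [5]; see also [9]. We use a noncommutative Khintchine inequality [4, 8], which we prove by the truncation method of Haagerup and Musat [3]. Our search follows eigenvectors of a Hessian, an idea used for spin glasses by Subag [11].

## 2. Results

We write $\langle M,N\rangle=\operatorname{Trace}M^TN$, $\|M\|_*$ for the sum of the singular values, and $M\circ N$ for the entrywise product. We use Schur's inequality $\|M\circ N\|_2\le\|M\|_2\|N\|_2$.

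We say that an object *can be found* if a randomised algorithm produces it in an expected number of operations polynomial in the dimensions. The permitted operations are exact real arithmetic, elementary functions, random draws and symmetric eigendecompositions.

For a set $S$ of $j\ge n$ rows, let $X_S$ be the corresponding submatrix. If it has rank $n$, let $Y_S$ be the matrix $Y$ in (1) with $A=X_S$. Define

$$\nu(S):=\det(X_S^TX_S)\Big/\binom jn,\qquad \Phi(S):=(j-n+1)\|Y_S\|_F^2-(m-j)n .$$

Thus (2) says that $\Phi\le0$. For $j>n$ and $\nu(S)>0$, inequalities (11) and (7) of [6] give the following two facts.

* **(D1)** Some row can be deleted from $S$ without decreasing $\nu$.
* **(D2)** Some row can be deleted from $S$ without losing rank or increasing $\Phi$.

Appending a row $x^T$ multiplies the determinant by $1+x^T(X_S^TX_S)^{-1}x$. Hence, for $j<m$,

$$\frac1{m-j}\sum_{a\notin S}\frac{\nu(S\cup\{a\})}{\nu(S)}=1+\frac{\Phi(S)}{(j+1)(m-j)}.\tag{3}$$

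**Theorem 1.** For every $\kappa\ge1$ there are $c>0$ and $n_0$ with the following property. Suppose that $\min\{n,m-k\}\ge n_0$ and $0\le k-n\le\kappa\min\{n,m-k\}$. Then, for every $X\in\mathbf R^{m\times n}$ of rank $n$, a permutation matrix can be found for which (1) holds with

$$\|Y\|_F^2\le\frac{(m-k)n}{s}\left(1-\frac{c}{\sqrt s\,\log^5(2s)}\right),\qquad s=k-n+1 .$$

The proof uses the fact that a block of rows can be deleted more profitably than (D1) guarantees. We state this now and prove it afterwards.

**Lemma 1.** There is an absolute constant $c_1>0$ such that the following holds. Let $q\ge16$ and $k\ge n$, and let $S$ be a set of $j=k+q$ rows with $\nu(S)>0$. Put $\vartheta=nq/(j(j-n))$. Then a set $S'\subset S$ of $k$ rows can be found with

$$\log\frac{\nu(S')}{\nu(S)}\ge\frac{c_1\vartheta^3\sqrt q}{\log^5q}-\log(3q).$$

**Proof (of Theorem 1):** Put

$$\vartheta_0=\frac1{(\kappa+2)(4\kappa+1)},\qquad \gamma=\frac{c_1\vartheta_0^3\sqrt q}{2\log^5q},\qquad \varepsilon=\frac{\gamma}{4q}.$$

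Choose $q_0\ge16$ so that $\log(3q)\le\gamma\le q$ whenever $q\ge q_0$. Take $n_0=2q_0$ and $q=\max\{q_0,\lceil s/(4\kappa)\rceil\}$. Then

$$q\le\tfrac12\min\{n,m-k\},\qquad k+q\le(\kappa+2)n,\qquad k+q-n\le(4\kappa+1)q .$$

So $\vartheta\ge\vartheta_0$, and Lemma 1 multiplies $\nu$ by at least $e^\gamma$.

Starting from all the rows, use (D1) to reach $k+q$ rows. Then repeat the following cycle. Descend to $k$ rows by Lemma 1, and return to $k+q$ rows by appending, one at a time, the row that maximises $\nu$. Stop as soon as a set of $j$ rows, $k\le j<k+q$, satisfies

$$\Phi(S)\le-\varepsilon(j+1)(m-j).\tag{4}$$

By (3), a cycle that does not stop multiplies $\nu$ by at least $e^\gamma(1-\varepsilon)^q\ge e^{\gamma/2}$. Initially $\nu\ge\det(X^TX)/\binom mn$, and always $\nu\le\det(X^TX)$. At most $2n\log m$ cycles are therefore completed.

The set in (4) has $\Phi\le-\frac12\varepsilon n(m-k)$. By (D2) it can be reduced to $k$ rows with

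$$s\|Y\|_F^2\le(m-k)n\,(1-\varepsilon/2).$$

Since $q\le q_0s$, the result follows. #

Three further lemmas are needed for Lemma 1. In them all matrices are $q\times q$, and $\xi,\xi'$ are independent uniform random vectors in $\{\pm1\}^q$. Call a family of matrices $(M_{ab})_{a,b\le q}$ *symmetric* if $M_{ab}=M_{ba}=M_{ab}^T$. For such a family put

$$|||M|||:=\max\Big\{\Big\|\sum_{a,b}M_{ab}^2\Big\|_2^{1/2},\ \big\|[M_{ab}]\big\|_2\Big\},$$

where $[M_{ab}]$ is the $q^2\times q^2$ block matrix. We begin with the Khintchine inequality mentioned in the introduction.

**Lemma 2.** For symmetric families $M$ and $K$,

$$\sum_{a,b}\langle M_{ab},K_{ab}\rangle\le64\,|||M|||\;\mathbf E\Big\|\sum_{a,b}\xi_a\xi'_bK_{ab}\Big\|_* .$$

**Proof:** Let $M$ maximise the left side subject to $|||M|||\le1$, and call the maximum $\Omega$. Put $N=\sum\xi_a\xi_b'M_{ab}$.

Consider $\mathbf R^q$-valued multilinear polynomials in $(\xi,\xi')$, with the $L^2$ norm. Multiplication by $\xi_a$ equals $d_a+d_a^*$, where $d_a$ is the formal derivative in $\xi_a$. Define $d'_b$ similarly. Then $\langle N\varphi,\psi\rangle$ is the sum over $a,b$ of

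$$\langle d_ad'_b\varphi,M_{ab}\psi\rangle+\langle M_{ab}\varphi,d_ad'_b\psi\rangle+\langle M_{ab}d_a\varphi,d'_b\psi\rangle+\langle M_{ab}d'_b\varphi,d_a\psi\rangle .$$

Let $\varphi,\psi$ have degree at most two in each of $\xi,\xi'$. Then $\sum\|d_a\varphi\|^2\le2\|\varphi\|^2$ and $\sum\|d_ad'_b\varphi\|^2\le4\|\varphi\|^2$, and likewise for $d'_b$ and for $\psi$. Each of the four sums is thus at most $2\|\varphi\|\|\psi\|$. Taking $\psi=N\varphi$ gives

$$\|N\varphi\|\le8\|\varphi\|\quad\text{if $\varphi$ has degree at most one in each of }\xi,\xi'.\tag{5}$$

Obtain $N_0$ by clipping the eigenvalues of $N$ to $[-32,32]$, and put $Z=N-N_0$. Since $(|t|-32)_+\le t^2/128$, we have $Z=NRN$, where $R$ commutes with $N$ and $\|R\|_2\le1/128$. The family $Z_{ab}=\mathbf E\,\xi_a\xi'_bZ$ is symmetric. For fixed vectors $w,x_a,y_b$, Bessel's inequality and (5) give

$$\sum\|Z_{ab}w\|_2^2\le\mathbf E\|Zw\|_2^2\le\tfrac14\|w\|_2^2,$$

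$$\sum x_a^TZ_{ab}y_b=\mathbf E\Big(\sum\xi_ax_a\Big)^TNRN\Big(\sum\xi'_by_b\Big)\le\tfrac12\Big(\sum\|x_a\|_2^2\sum\|y_b\|_2^2\Big)^{1/2}.$$

So this family has norm at most $\frac12$. With $\widetilde K=\sum\xi_a\xi'_bK_{ab}$, we conclude that

$$\Omega=\mathbf E\langle N_0,\widetilde K\rangle+\sum\langle Z_{ab},K_{ab}\rangle\le32\,\mathbf E\|\widetilde K\|_*+\tfrac12\Omega .\qquad\#$$

Now let $G$ be symmetric with $\|G\|_2\le1$ and columns $g_a$. Define

$$H=G\circ G,\qquad h=\|H\|_*,\qquad D_a=\operatorname{diag}(g_a),\qquad w_{ab}=g_a\circ g_b,$$

$$K_{ab}=w_{ab}w_{ab}^T+G_{ab}(D_aGD_b+D_bGD_a),\qquad \Lambda=h+\mathbf E\Big\|\sum_{a,b}\xi_a\xi'_bK_{ab}\Big\|_* .\tag{6}$$

**Lemma 3.** There are absolute constants $c,C>0$ such that, for $q\ge2$:

(i) $\big|\sum_{a,b}\Sigma_{ab}\langle\Sigma,K_{ab}\rangle\big|\le C\Lambda\log q$ for every symmetric $\Sigma$ with $\|\Sigma\|_2\le1$;

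(ii) if $\|G\|_F^2\ge\theta q>0$, then $\Lambda\ge c\,\theta^3\sqrt q$.

**Proof:** Assume $G\ne0$. Let $\eta_i$ be the diagonal entries of $(H^2)^{1/2}$, with the indices ordered so that $\eta_1\ge\eta_2\ge\cdots$. Then $\sum\eta_i=h$, $\eta_r\le h/r$ and $H_{ai}\le\sqrt{\eta_a\eta_i}$.

We construct subspaces $\mathbf R^q=V_1\supseteq V_2\supseteq\cdots$, with orthogonal projectors $\Pi_r$. Given $V_r$, put $v_{ab}=\Pi_rw_{ab}$ if $a,b\ge r$, and $v_{ab}=0$ otherwise. Set

$$M_{ab}=v_{ab}v_{ab}^T,\qquad E_r=\sum_{a,b}\|v_{ab}\|_2^4 .$$

Let $\tau$ be the largest eigenvalue of $\sum M_{ab}^2$, with unit eigenvector $z$; if $\tau>0$ then $z\in V_r$. Let $V_{r+1}$ consist of the vectors in $V_r$ that are orthogonal to $z$ and have zero $r$th coordinate. Each step lowers the dimension by at most two. Vectors in $V_r$ vanish on the first $r-1$ coordinates, and we put $V_r=\{0\}$ for $r>q$. Moreover,

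$$E_{r+1}\le\sum\|v_{ab}\|_2^2\big(\|v_{ab}\|_2^2-(z^Tv_{ab})^2\big)=E_r-\tau .\tag{7}$$

We claim that

$$E_r\le\Lambda_0^2/r,\qquad \Lambda_0:=128\Lambda .\tag{8}$$

First, $\|D_a\Pi_r\|_2^2\le\sqrt{\eta_ah/r}$. For $a\ge r$ and any vector $x$ it follows that

$$\sum_b(x^Tv_{ab})^2\le\|GD_a\Pi_rx\|_2^2\le(h/r)\|x\|_2^2 .$$

By the Cauchy–Schwarz inequality, $\|[M_{ab}]\|_2\le h/r$. Next,

$$\begin{aligned}\sum\langle M_{ab},K_{ab}\rangle&=E_r+2\sum G_{ab}\,v_{ab}^TD_aGD_bv_{ab}\\&\ge E_r-2\sqrt{E_r}\Big(\frac hr\sum H_{ab}\sqrt{\eta_a\eta_b}\Big)^{1/2}\ \ge\ \frac{E_r}2-\frac{2h^2}r,\end{aligned}$$

where we used $\|H\|_2\le1$. Lemma 2 now yields $E_r\le\Lambda_0\max\{\sqrt\tau,h/r\}$.

For $r=1$ this proves (8), since $\tau\le E_1$. Assume (8) for some $r$. If $E_r\le\Lambda_0h/r$, then $E_{r+1}\le\Lambda_0^2/(128r)\le\Lambda_0^2/(r+1)$. Otherwise $\tau\ge E_r^2/\Lambda_0^2$. Writing $t=E_r/\Lambda_0^2\le1/r$, we then obtain from (7)

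$$E_{r+1}/\Lambda_0^2\le t(1-t)\le t/(1+t)\le1/(r+1).$$

This establishes (8).

To prove (i), introduce the symmetric bilinear form

$$\mathcal B(M,N)=\sum_{a,b}N_{ab}\,w_{ab}^TMw_{ab}=\sum_{i,j,a,b}M_{ij}N_{ab}G_{ia}G_{ib}G_{ja}G_{jb}.$$

The sum in (i) equals $\mathcal B(\Sigma,\Sigma)+2\langle\Sigma\circ G,\,G(\Sigma\circ G)G\rangle$. The second term has modulus at most $2\|\Sigma\circ G\|_F^2=2\langle\Sigma\circ\Sigma,H\rangle\le2h$.

For the first term put $\Sigma_r=\Pi_r\Sigma\Pi_r$. The matrix $\Sigma_r-\Sigma_{2r}$ is supported on indices $a,b\ge r$ and has Frobenius norm at most $2\sqrt{2r}$. Hence

$$|\mathcal B(\Sigma_r,\Sigma_r)-\mathcal B(\Sigma_{2r},\Sigma_{2r})|=|\mathcal B(\Sigma_r+\Sigma_{2r},\Sigma_r-\Sigma_{2r})|\le4\sqrt{2rE_r}\le6\Lambda_0 .$$

Summing over the powers of two $r\le q$ proves (i).

For (ii), the matrix $\sum w_{ab}w_{ab}^T=G^2\circ G^2$ has norm at most one and trace at least $\theta^2q$. Also $\sum_b\|w_{ab}\|_2^2\le1$ for each $a$. Therefore

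$$\sum_{a,b\ge r}\|\Pi_rw_{ab}\|_2^2\ge\theta^2q-4(r-1).$$

For $r=\lceil\theta^2q/8\rceil$ the Cauchy–Schwarz inequality gives $E_r\ge\theta^4/4$. By (8), $\Lambda_0^2\ge\theta^6q/32$. #

**Lemma 4.** There is an absolute constant $c_0>0$ such that the following holds. Let $q\ge16$, and let $W$ be symmetric with $\|W\|_2\le1$ and $\|W\|_F^2\ge\theta q>0$. Then a vector $\zeta\in\{\pm1\}^q$ can be found with

$$\det(I+\operatorname{diag}(\zeta)W)\ge e^{U-1},\qquad U:=c_0\theta^3\sqrt q/\log^5q .$$

**Proof:** Write $\ell=\log q$. For $x\in[-1,1]^q$ put

$$u(x)=U-\log\det\big(I+\tfrac12\operatorname{diag}(x)W\big),\qquad G(x)=W(2I+\operatorname{diag}(x)W)^{-1}.$$

The matrix $G(x)$ is symmetric with norm at most one, so the quantities in (6) become functions of $x$. We have $u\ge-q$ and $h\le q$. Differentiation gives

$$\partial_au=-G_{aa},\qquad\partial_aG=-g_ag_a^T,\qquad\nabla^2u=H,\qquad\partial_a\partial_bH=2K_{ab}.$$

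In particular $\|\nabla u\|_2^2=\operatorname{Trace}H$.

Call $x\in[-\frac12,\frac12]^q$ *terminal* if $u(x)\le1+\frac38\operatorname{Trace}H(x)$. At a terminal point, Taylor's theorem gives $u(x-\frac12\nabla u)\le1$. The function $\det(I+\operatorname{diag}(\zeta)W)$ is affine in each $\zeta_i$. Starting from $\zeta=\frac12(x-\frac12\nabla u)$, we can therefore move the coordinates to $\pm1$ in turn without decreasing it. So it suffices to find a terminal point.

At a non-terminal point, $u>1$ and $\operatorname{Trace}H<\frac83u$. Call such a point *$\alpha$-steep* if $h\ge\alpha u$; this forces $\alpha\le q$. The search alternates between two steps. Each starts at a non-terminal point $x_0$ and moves by at most $\rho$ in the maximum norm, where $\rho\ge1/q$ and $\|x_0\|_\infty+\rho\le\frac12$. The constants $C_1,C_2$ below are absolute.

*Step A. If $\alpha\ge1$ and $\Lambda(x_0)\ge C_1\ell^2\rho^{-2}\alpha\,u(x_0)$, then a terminal or $\alpha$-steep point can be found.*

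Let $y^{(p)}$ have independent coordinates, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Put $y=y^{(1/2)}$ and $\varphi(z)=\mathbf E\,h(x_0+zy)$. The Neumann series for $G(x_0+zy)=G(x_0)(I+z\operatorname{diag}(y)G(x_0))^{-1}$ gives

$$H(x_0+zy)=\sum_{i\ge0}z^iH_i(y),\qquad\|H_i(y)\|_2\le i+1,\qquad H_2(y)=\sum y_ay_bK_{ab}(x_0).\tag{9}$$

For $|z|\le\frac12$, truncation at a suitable degree $t=O(\ell)$ causes an error of at most one in $\|\cdot\|_*$. Choose $N(y)$ with $\|N\|_2\le1$ and $\langle N,H_2\rangle=\|H_2\|_*$. The polynomial $f(z)=\sum_{i\le t}z^i\,\mathbf E\langle N,H_i\rangle$ has modulus at most $1+\max_{|z|\le\rho}\varphi$ on $[-\rho,\rho]$.

By Bernstein's inequality, differentiating a trigonometric polynomial of degree $t$ multiplies its maximum modulus by at most $t$. Applying this twice to $\phi\mapsto f(\rho\sin\phi)$ and evaluating at zero gives

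$$2\,\mathbf E\|H_2(y)\|_*\le t^2\rho^{-2}\Big(1+\max_{|z|\le\rho}\varphi\Big).$$

Now $\sum\xi_a\xi'_bK_{ab}=H_2(\frac{\xi+\xi'}2)-H_2(\frac{\xi-\xi'}2)$, and both arguments are distributed as $y$. Also $h(x_0)=\varphi(0)$. For $C_1$ large, the hypothesis thus implies $\max_{|z|\le\rho}\varphi\ge6\alpha u(x_0)$. Since $\varphi$ is $2q$-Lipschitz, $\varphi(z)\ge5\alpha u(x_0)$ on a subinterval of $[-\rho,\rho]$ of length $1/(2q)$.

Fix such a $z$. Let $\psi(p)=\mathbf E\,u(x_0+zy^{(p)})$, and let $\pi(p)$ be the probability that $x_0+zy^{(p)}$ is terminal. Changing the $i$th coordinate of $y^{(p)}$ from zero to a random sign increases $u$ on average by $-\frac12\log(1-z^2G_{ii}^2)\le z^2G_{ii}^2$. For $p\le\frac12$ it follows that

$$\psi'(p)\le\frac{z^2}{1-p}\,\mathbf E\operatorname{Trace}H(x_0+zy^{(p)})\le\tfrac43\psi(p)+2q\,\pi(p).$$

If $\int_0^{1/2}\pi>1/(4q)$, then a uniformly chosen $p\in[0,\frac12]$ produces a terminal point with probability at least $1/(2q)$. Otherwise Gronwall's inequality gives $\psi(\frac12)\le e^{2/3}(u(x_0)+\frac12)\le3u(x_0)$. In that case $h-\alpha u$ has mean at least $2\alpha$ at $x_0+zy$. It never exceeds $2\alpha q$, so it is positive with probability at least $1/q$.

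We therefore choose $z$ uniformly in $[-\rho,\rho]$ and try both $p=\frac12$ and a uniform $p\in[0,\frac12]$. This succeeds after $O(q^2)$ trials on average.

*Step B. If $x_0$ is $\alpha$-steep and $\alpha\rho^2\ge144\ell^2$, then a point can be found that is terminal or satisfies $\Lambda\ge\alpha^2u/(C_2\ell)$.*

Let $\Sigma$ project onto the span of the eigenvectors of $H(x_0)$ with negative eigenvalues. Put $\Delta=\sum\Sigma_{ab}\partial_a\partial_b$, $\mu=\alpha/4$, and

$$b(x)=\frac1q\sum_i\cosh\big(\sqrt\mu\,(x-x_0)_i\big),\qquad\Psi=-\Delta u-\mu u-b .$$

At $x_0$ we have $-\Delta u=\frac12(h-\operatorname{Trace}H)\ge\frac12(\alpha-3)u$, so $\Psi(x_0)\ge1$.

Suppose that the current point $x$ is non-terminal and $\Psi(x)\ge1$. Since $-\Delta u\le q$, both $\Psi(x)$ and $b(x)$ are at most $q$. The bound on $b$ gives $\|x-x_0\|_\infty\le3\ell/\sqrt\mu\le\rho/2$.

If $\Delta^2u(x)>\mu^2u(x)$, we stop. Indeed $\Delta^2u=2\sum\Sigma_{ab}\langle\Sigma,K_{ab}\rangle$, so Lemma 3(i) gives the required bound on $\Lambda(x)$. Otherwise, using $\Delta b\le\mu b$, we obtain

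$$\Delta\Psi(x)\ge-\mu^2u-\mu\Delta u-\mu b=\mu\Psi(x)\ge1 .$$

Some vector $v$ in an orthonormal basis of the range of $\Sigma$ therefore has $\partial_v^2\Psi(x)\ge1/q$. The bound on $H_3$ in (9) holds at every point and for every direction of maximum norm at most one. Within distance $q^{-4}$ of $x$ we thus have

$$|\partial_v^3\Psi|\le24q+2\mu+2q\mu^{3/2}\le q^3 .$$

One of the moves $x\pm q^{-4}v$ consequently increases $\Psi$ by at least $q^{-9}/3$. We make this move and repeat. After at most $3q^{10}$ moves we have stopped or reached a terminal point.

*The search.* Put $\rho_i=2^{-i-4}$ and $\alpha_i=C_3\ell^3\rho_i^{-2}$ for $i\ge0$, where $C_3=\max\{144,16C_1C_2\}$. If the origin is terminal we are done. Otherwise note that $u(0)=U$ and $G(0)=W/2$. By Lemma 3(ii), Step A applies at the origin with $(\alpha_0,\rho_0)$, provided $c_0$ is small enough.

At an $\alpha_i$-steep point, apply Step B with $(\alpha_i,\rho_i)$. Unless its output is terminal, it satisfies

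$$\Lambda\ge\frac{\alpha_i^2u}{C_2\ell}\ge C_1\ell^2\rho_{i+1}^{-2}\alpha_{i+1}u .$$

Also $\alpha_i\le q$ ensures $\rho_{i+1}\ge1/q$. So Step A applies with $(\alpha_{i+1},\rho_{i+1})$. The total displacement is at most $2\sum\rho_i=\frac14$. Since there are no $\alpha$-steep points for $\alpha>q$, a terminal point appears within $O(\ell)$ rounds. #

**Proof (of Lemma 1):** Let $Q=I-X_S(X_S^TX_S)^{-1}X_S^T$, and write $Q_T$ for its principal submatrix on $T\subset S$. For $t=|T|\le q$,

$$R(T):=\frac{\nu(S\setminus T)}{\nu(S)}=\frac{\det Q_T}{p_t},\qquad p_t=\prod_{i=0}^{t-1}\frac{j-n-i}{j-i}.$$

By (D1), it suffices to find any $T$ with $|T|\le q$ for which $\log R(T)$ satisfies the stated bound.

Put $t_0=\lfloor q/2\rfloor$ and $\omega=p_{t_0}/p_{t_0+1}$. On $0\le i\le q-1$, the function $\log\frac{j-i}{j-n-i}$ has derivative at least $n/(j(j-n))=\vartheta/q$. Summation gives

$$\omega^tp_t\le\omega^{t_0}p_{t_0}\,\chi(t),\qquad\chi(t):=\exp\Big(-\frac{\vartheta(t-t_0)(t-t_0-1)}{2q}\Big)\le1 .\tag{10}$$

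The mean of $\det Q_T$ over the $t$-subsets of a set $J$ can be read from the characteristic polynomial of $Q_J$. If $|J|>t$, averaging shows that some element of $J$ can be removed without decreasing this mean. For $J=S$ the mean is $p_t$, because $Q$ is a projector of rank $j-n$. We can thus find $J\subset S$ with $|J|=q$ for which the mean over $t_0$-subsets is at least $p_{t_0}$. With $L=\omega Q_J$,

$$2^{-q}\det(I+L)\ge2^{-q}\binom q{t_0}\omega^{t_0}p_{t_0}\ge\frac{\omega^{t_0}p_{t_0}}{q+1}.$$

Let $W=(L-I)(L+I)^{-1}$, which is symmetric with norm at most one. If $\zeta$ equals $1$ on $T$ and $-1$ on $J\setminus T$, then (10) gives

$$\det(I+\operatorname{diag}(\zeta)W)=\frac{2^q\det L_T}{\det(I+L)}\le(q+1)\,R(T)\,\chi(|T|).\tag{11}$$

If $\|W\|_F^2\ge\vartheta q/256$, the result follows from Lemma 4 and (11), since $e(q+1)\le3q$.

Otherwise choose $z=\pm\frac12$ with $z\operatorname{Trace}W\ge0$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $\det(I+zW)\ge e^{-\vartheta q/1024}$. This determinant is the mean of the left side of (11) when the $\zeta_i$ are independent signs of mean $z$. By Hoeffding's inequality, $\big||T|-q/2\big|\ge q/8$ except with probability at most $e^{-q/32}$. As $q\ge16$ and $\vartheta\le1$, it follows that $\mathbf E\chi(|T|)\le2e^{-\vartheta q/512}$.

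Given its size, $T$ is uniformly distributed. So for some $t$ the mean of $R$ over the $t$-subsets of $J$ is at least $e^{\vartheta q/1024}/(2q+2)$. Removing elements as above finds a subset at least this good, which suffices when $c_1\le1/1024$. #

We now bound the gain that any selection rule can achieve.

**Theorem 2.** If $n+3\le k<m$, there is a matrix $X\in\mathbf R^{m\times n}$ for which every choice of $k$ rows has rank $n$ and satisfies

$$\|Y\|_F^2\ge\frac{(m-k)n}{k-n+1}\left(1-\frac6{k-n-2}\sqrt{\frac{k(m-n)}{n(m-k)}\log\binom mk}\,\right).$$

**Proof:** Let $X$ have independent standard normal entries, fix the $k$ rows, and put $r=m-k$. The matrix $M=A^TA$ has Wishart density proportional to $(\det M)^{(k-n-1)/2}e^{-\operatorname{Trace}M/2}$. Given $M$, the density of $Y$ is a constant times $(\det M)^{r/2}e^{-\operatorname{Trace}(MY^TY)/2}$. Integrating over $M$ shows that $Y$ has density

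$$f(Y)=\text{const}\cdot\det(I+Y^TY)^{-m/2}.$$

Put $F=\|Y\|_F^2$, $F_2=\|Y^TY\|_F^2$ and $\tau_0=rn/(k-n-1)$. We integrate by parts, as in Stein's method. The vector fields $Y$, $Y(Y^TY)$ and $Y(Y^TY)^2$ have divergences $rn$, $(r+n+1)F$ and $(r+n+2)F_2+F^2$. Also $\nabla\log f=-mY(I+Y^TY)^{-1}$. For $V=Y(I+Y^TY)$ we therefore have

$$\operatorname{div}(fV)=(k-n-1)(\tau_0-F)f,$$

$$\operatorname{div}(fVY^TY)=\big((r+n+1)F+F^2-(k-n-2)F_2\big)f .$$

The second field points out of the ball $F\le\tau$, so its divergence has non-negative integral over that ball. Integrate the first identity against $(\tau-F)_+$, and use this observation to bound the term in $F_2$. This gives

$$\begin{aligned}(k-n-1)\,\mathbf E\big[(\tau_0-F)(\tau-F)_+\big]&=2\,\mathbf E\big[(F+F_2)\mathbf 1_{F\le\tau}\big]\\&\le\frac2{k-n-2}\,\mathbf E\big[F(m-1+F)\mathbf 1_{F\le\tau}\big].\end{aligned}$$

Let $\psi(\tau)=\mathbf E(\tau-F)_+$, so that $\psi'(\tau)=\Pr(F\le\tau)$. For $\tau\le\tau_0$ we have shown that $(\tau_0-\tau)\psi(\tau)\le\sigma^2\psi'(\tau)$, where

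$$\sigma^2=\frac{2\tau_0(m-1+\tau_0)}{(k-n-1)(k-n-2)}=\frac{2\tau_0^2\,(k-1)(m-n-1)}{(k-n-1)(k-n-2)\,rn}.$$

Thus $\psi(\tau_0-\sigma)\le\sigma$, and $\psi(\tau)e^{(\tau_0-\tau)^2/(2\sigma^2)}$ is non-decreasing for $\tau\le\tau_0$. For $x\ge1$, Markov's inequality now gives

$$\Pr(F\le\tau_0-3x\sigma)\le\frac{\psi(\tau_0-x\sigma)}{2x\sigma}\le\frac{e^{(1-x^2)/2}}{2x}<e^{-x^2/2}.$$

Take $x^2=2\log\binom mk$. With positive probability, all $\binom mk$ choices have rank $n$ and satisfy $F>\tau_0(1-3x\sigma/\tau_0)$. The result follows on substituting for $\sigma$ and using $\tau_0\ge rn/(k-n+1)$. #

Define the optimal relative gain $\delta=\delta(m,k,n)$ by

$$\sup_X\min_P\|Y\|_F^2=(1-\delta)\,\frac{(m-k)n}{k-n+1},$$

where $X$ and $A$ have rank $n$. Theorem 1 (with $\kappa^2$ in place of $\kappa$), Theorem 2 and the estimate $\log\binom mk\le k\log(em/k)$ give:

**Corollary 1.** For every $\kappa\ge1$ there are $c,C>0$ such that, if $n$ is sufficiently large, $n/\kappa\le k-n\le\kappa n$ and $m-k\ge n/\kappa$, then

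$$\frac c{\sqrt n\,\log^5n}\le\delta(m,k,n)\le C\sqrt{\frac{\log(em/k)}n}.$$

## 3. Discussion

Under its hypotheses, Theorem 1 allows the denominator $s=k-n+1$ in (2) to be replaced by $s+c\sqrt s/\log^5(2s)$. When $n$, $k-n$ and $m-k$ are large and comparable, Corollary 1 gives

$$\frac{c\sqrt n}{\log^5n}\le\frac{(m-k)n}{k-n+1}-\sup_X\min_P\|Y\|_F^2\le C\sqrt n .$$

In this range the bound of de Hoog and Mattheij has the correct leading term, and the correction has exponent exactly $\frac12$. The same conclusion holds for $\|A^+\|_F^2$ over matrices with orthonormal columns. This is because $\|Y\|_F$ is unchanged when $X$ is multiplied on the right by an invertible matrix.

Some lower bound on $n$ and $m-k$ is necessary in Theorem 1. Every selection gives equality in (2) if $n=1$ and all rows are equal. The same is true if $m-k=1$ and $X$ has orthonormal columns and rows of equal length.

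We have not determined whether the logarithmic factor can be removed. When $k-n$ is much smaller than both $n$ and $m-k$, a wider gap remains between Theorems 1 and 2. We make no claim to improve the best bounds for $\|Y\|_2$. Finally, the constants and the degree of the polynomial running time are large, so the greedy method of [6] and its faster successors remain preferable in practice.

## References

1. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.*, 34 (2013), pp 1464–1499.
2. M. Dereziński and M.K. Warmuth, Reverse iterative volume sampling for linear regression, *J. Mach. Learn. Res.*, 19 (2018), no. 23.
3. U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, *J. Funct. Anal.*, 250 (2007), pp 588–624.
4. U. Haagerup and G. Pisier, Bounded linear operators between C\*-algebras, *Duke Math. J.*, 71 (1993), pp 889–925.
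5. F.R. de Hoog and R.M.M. Mattheij, Subset selection for matrices, *Linear Algebra Appl.*, 422 (2007), pp 349–359.
6. F.R. de Hoog and R.M.M. Mattheij, *A note on subset selection for matrices*, CASA-report 0829, Technische Universiteit Eindhoven, 2008.
7. I. Kozyrev and A. Osinsky, Subset selection for matrices by volume sampling, arXiv:2610.08576.
8. F. Lust-Piquard and G. Pisier, Non commutative Khintchine and Paley inequalities, *Ark. Mat.*, 29 (1991), pp 241–260.
9. A. Osinsky and I. Kozyrev, Subset selection for matrices by column exchange, arXiv:2604.14418.
10. R. Sengupta and M. Pautov, On the submatrices with the best-bounded inverses, arXiv:2604.05944.
11. E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.*, 74 (2021), pp 1021–1044.
12. B. Sun, Selecting 2×2 submatrices with optimally bounded inverses, arXiv:2611.34506.
13. Z. Xu, New lower bounds for the minimum singular value in matrix selection, arXiv:2508.10452.
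14. *A new pivoting algorithm for submatrix selection with improved guarantees*, arXiv:2612.50773.
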